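# A Cube-Root Law for Worker Selection under Per-Location Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A spatial crowdsourcing platform hires $K$ of $n$ equally priced workers to cover tasks in $m$ locations. There is no trusted party, and every location of every worker and of the requester is protected by pure $\epsilon$-Local Differential Privacy (LDP). We determine, up to a constant factor, what fraction of the true coverage of the best $k\le K$ workers the platform can guarantee. The result allows an additive loss sublinear in $m$, and assumes that $m$ exceeds a fixed polynomial in $K$, $1/\epsilon$ and $\ln n$. For $n\ge kK$ and $\epsilon\ge1/\sqrt{\ln m}$, the optimal fraction is $\Theta(\min\{1,(K/(k^2v))^{1/3}\ln m\})$, where $v=e^\epsilon/(e^\epsilon-1)^2$. It is attained in polynomial time from one round of randomized response, by selecting too many workers and then discarding some at random. The matching impossibility result holds for all interactive LDP protocols, even with public tasks. Since a trusted curator achieves a constant fraction in that case, the cost of removing the trusted party is multiplicative. The algorithm extends to a payment budget with private, unequal charges, against competitors that use at most $k$ workers and leave an explicit slack in the budget.

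**Index Terms**—Spatial crowdsourcing, worker selection, maximum coverage, local differential privacy, approximation ratio.

## 1 Introduction

A spatial crowdsourcing platform hires workers whose routes pass through the locations of a requester's tasks. Both the routes and the tasks are sensitive. Wang *et al.* [1] asked how to select workers while protecting both sides, with no trusted third party. Their workers use randomized response, and their platform approximately maximizes a utility computed from the noisy reports.

The requester, however, cares about the tasks that are really covered. The utility in [1] truncates an unbiased count at one. This makes it a biased estimate of coverage, so its approximation guarantee does not transfer. A basic question remains: *how much true coverage can any protocol guarantee without a trusted party?*

We answer this question for per-location LDP. Suppose that $k$ of $n\ge k^2$ equally priced workers are hired, $\epsilon$ is a constant, and the number $m$ of locations exceeds a fixed polynomial in $k$ and $\ln n$. Allowing a sublinear additive loss, the optimal approximation ratio is

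$$\Theta\big(\min\{1,\ k^{-1/3}\ln m\}\big).$$

The first challenge is to *measure overlap through noise*. The unbiased estimate of whether a group covers a location has variance exponential in the size of the group. We instead use a polynomial that discounts a location gradually as more workers cover it.

The second challenge is to *select well with this blurred objective*. We build a pool of $N$ workers, more than the $K$ that can be hired, and thin it at random. Informally, the pool's reports resolve coverage counts down to $\tau\approx\sqrt{Nv/\ln^3m}$, where $v$ is the noise variance of a report. If the pool covers half of the optimum, thinning retains a fraction about $K/N$ of it. Otherwise every greedy step had a large gain, and thinning retains about $N/(k\tau)$. Balancing the two gives the cube root.

The third challenge is to *rule out every other protocol*, including those in which workers answer adaptive questions about their whole routes. We hide one good group among many decoy groups. A small set of crowded locations cancels almost all the evidence that the good group leaves in a private transcript.

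Our contributions are as follows.

- We give a one-round, polynomial-time strategy that protects both sides and has a guarantee on true coverage (Theorem 3).
- For equal charges and sufficiently many locations, we prove that its ratio, combined with that of random selection, is optimal up to a constant among all interactive pure LDP protocols (Theorems 4 and 5).
- We extend the guarantee to private charges, given some budget slack. For public tasks and a sufficiently large optimum, a second round removes the additive loss (Section 5.2).

Section 2 reviews related work, and Section 3 gives the model. Section 4 designs the strategy, and Section 5 analyzes it. Section 6 proves optimality, and Section 7 concludes.

## 2 Related Work

**Privacy-preserving Worker Selection:** To *et al.* [2] protect worker locations with the help of a trusted service provider. L. Wang *et al.* [3] optimize the obfuscation of one reported location per user for crowd coverage. Our problem, with its two private sides and its budget, comes from [1]. To our knowledge, the optimal worst-case ratio for true coverage was not known in this setting.

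**Private Maximum Coverage:** Without privacy, the greedy ratio $1-1/e$ [4] is optimal in polynomial time unless P = NP [5]. Gupta *et al.* [6] studied the problem with a trusted curator. For our unit of privacy, one element of one set, Dhulipala and Li [7] showed that a curator can get arbitrarily close to $1-1/e$ with additive loss $\tilde O(k/\epsilon)$. The closest local result is by Liu *et al.* [8], who run the greedy algorithm on an unbiased coverage estimate computed from randomized response. That estimate has second moment $(1+v)^k$ at an uncovered element, which for fixed $\epsilon$ is below $m$ only when $k=O(\ln m)$.

**Estimation from Noisy Bits:** Estimating the coverage of a given group of $k$ workers is a form of noisy population recovery. For a fixed noise level and constant accuracy, Polyanskiy *et al.* [9] and De *et al.* [10] showed that its sample complexity is $\exp(\Theta(k^{1/3}))$. The scale $k\approx\ln^3m$ is therefore already visible in their work. Our contribution is the optimal ratio for *selection* beyond that scale.

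We use Chebyshev polynomials as in approximate inclusion-exclusion [11], moment matching as in [12], and complex-analytic bounds as in [9], [10]. Hiding a good group among decoys is a standard device for coverage lower bounds; see [13]. Kairouz *et al.* [14] proved that randomized response is optimal when each party holds one bit, and we apply their argument one location at a time.

## 3 System Model and Problem Formulation

### 3.1 System Model

There are $m\ge3$ locations and a set $U$ of $n\ge2$ workers. The requester holds $t\in\{0,1\}^m$, where $t_\ell=1$ means that location $\ell$ has a task. Worker $i$ holds $x_i\in\{0,1\}^m$, where $x_{i\ell}=1$ means that she will cover $\ell$. She also holds a nonnegative integer charge $c_i$. For $S\subseteq U$, let

$$s_\ell(S)=\sum_{i\in S}x_{i\ell},\qquad F(S)=\sum_{\ell=1}^m t_\ell\min\{s_\ell(S),1\}.$$

Thus $F(S)$ is the number of tasks really covered. We call $(x_{i\ell})_{i\in U}$ the *column* of $\ell$.

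### 3.2 Privacy Model

A protocol is a finite exchange of messages, from countable alphabets, among the workers, the requester and the platform. The earlier messages determine the next sender. Each message depends on the earlier messages and on its sender's input and private coins. The platform sees the whole transcript, has unlimited computing power, and announces the selected set $S$ as the last message.

Two inputs of the requester are *adjacent* if they differ in one location. Two inputs of a worker are adjacent if they differ in at most one location and their charges differ by at most $c_{max}$, the largest charge for a single location.

**Definition 1** (Per-location $\epsilon$-LDP). *A protocol is $\epsilon$-LDP for a party if replacing that party's input by an adjacent one changes the probability of every transcript by a factor of at most $e^\epsilon$, whatever the other inputs are.*

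For workers, this is the unit of privacy in [1, Theorem 2]. We apply it to the requester too, whereas [1] bounds a posterior-to-prior ratio.

### 3.3 Problem Formulation

Charges are equal and public unless stated otherwise. Fix integers $1\le k\le K\le n$, and let $\mathrm{OPT}_k=\max_{|O|\le k}F(O)$.

**Problem** [Bilateral private worker selection]: Design a protocol that is $\epsilon$-LDP for the requester and every worker, always returns $|S|\le K$, and on every input satisfies

$$\mathbb E[F(S)]\ge r\,(\mathrm{OPT}_k-A).$$

For a given additive loss $A$, let $r^*(A)$ be the supremum of the achievable $r\in[0,1]$.

Put $v=e^\epsilon/(e^\epsilon-1)^2\le1/\epsilon^2$ and $b=(v/(kK))^{1/3}$. Let $D>0$ be the unique solution of

$$D\ln(1+bD)=\ln m. \tag{1}$$

Fix $\gamma\in(0,1)$, and define

$$\rho=\min\Big\{1,\max\Big\{\frac Kn,\frac{D^2}k\Big\}\Big\},\qquad \Delta=29(1+v)\sqrt{k^3K\,m^{1+\gamma}\ln(nm)}. \tag{2}$$

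We will prove that $r^*(A)=\Theta(\rho)$ whenever $\Delta\le A\le m/4$.

TABLE 1: List of key notations

| Notation | Description |
|---|---|
| $k$, $K$ | Sizes of the benchmark set and of the selected set |
| $v$ | Variance of one calibrated report |
| $D$ | Polynomial degree that the noise permits, up to a constant |
| $\rho$, $\Delta$ | Order of the optimal ratio, and our additive loss |
| $P$, $N$ | The pool and its target size |
| $g$, $h$, $\tau$ | Discount polynomial, its degree parameter and its width |

## 4 Bilateral Privacy-preserving Strategy Design

### 4.1 The Confusion Strategy for the Requester and Workers

Let $p=e^\epsilon/(1+e^\epsilon)$. Every party applies randomized response [15] independently to each of its $m$ bits, keeping the bit with probability $p$. We write $R(y|x)$ for this one-bit channel.

The platform calibrates each report $y$ to $(y-1+p)/(2p-1)$. This yields independent variables $\hat t_\ell$ and $\hat x_{i\ell}$, with means $t_\ell$ and $x_{i\ell}$ and with variance $p(1-p)/(2p-1)^2=v$.

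If charges are private, worker $i$ also sends $\hat c_i=c_i+Z_i$, where $\Pr[Z_i=z]\propto e^{-\epsilon'|z|/c_{max}}$ on the integers [16]. This noise satisfies $\Pr[|Z_i|>u]\le2e^{-\epsilon'u/c_{max}}$.

**Theorem 1.** *The location reports are $\epsilon$-LDP for every party. With charge reports, the strategy is $(\epsilon+\epsilon')$-LDP for every worker.*

*Proof.* An adjacent input changes the probability of one reported bit by a factor of at most $e^\epsilon$. It changes the probability of $\hat c_i$ by a factor of at most $e^{\epsilon'}$. The reports are independent. □

### 4.2 Information Discovery in the Platform

Take a real $N\ge1$ and an integer $h\ge1$, and put $\tau=N/h^2$. With $T_h$ the Chebyshev polynomial, define

$$J(y)=\frac{1-T_h(1-2y)}{2h^2y},\qquad g(s)=J(s/N)^2,\qquad \varphi(s)=\sum_{j=0}^{s-1}g(j).$$

Then $g$ is a nonnegative polynomial of degree $2h-2$.

**Lemma 1.** *We have $g(0)=1$ and $g\le1$ on $[0,N]$. For integers $0\le s\le N+1$,*

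$$\min\{s,1\}\le\varphi(s)\le\min\{s,1+2\tau\}.$$

*Proof.* We have $J(\sin^2u)=\sin^2(hu)/(h^2\sin^2u)$. Hence $J(0)=1$, and $0\le J(y)\le\min\{1,1/(h^2y)\}$ on $(0,1]$. So $g(s)\le\min\{1,\tau^2/s^2\}$ on $(0,N]$. This bound is nonincreasing, and its integral over $(0,\infty)$ is $2\tau$. □

For a pool $P$ and a worker $i\notin P$, define the potential and the gain

$$\Phi(P)=\sum_\ell t_\ell\,\varphi(s_\ell(P)),\qquad M(i,P)=\Phi(P\cup\{i\})-\Phi(P)=\sum_\ell t_\ell x_{i\ell}\,g(s_\ell(P)).$$

Since $g\ge0$ and $g(0)=1$, every $O\subseteq U$ satisfies

$$\sum_{i\in O\setminus P}M(i,P)\ge F(O)-F(P). \tag{3}$$

To estimate gains, let $\nabla g(s)=g(s+1)-g(s)$, and let $E_j$ be the $j$-th elementary symmetric polynomial. Put

$$G_P(y)=\sum_{j=0}^{2h-2}\nabla^jg(0)\,E_j(y)\quad(y\in\mathbb R^P),\qquad \hat g_\ell(P)=G_P\big((\hat x_{i\ell})_{i\in P}\big).$$

Call $(N,h)$ *admissible* if $Nh^2\ge kK$ and either $h=1$ or $6h\le\gamma D$.

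**Lemma 2.** *If $(N,h)$ is admissible and $|P|\le N$, then $\mathbb E[\hat g_\ell(P)]=g(s_\ell(P))$ and $\mathbb E[\hat g_\ell(P)^2]\le m^\gamma$.*

*Proof.* On a binary vector with $s$ ones, $E_j=\binom sj$, so $G_P=g(s)$ by Newton's formula. As $G_P$ is multilinear and the reports are independent, the first claim follows. If $h=1$, then $G_P=1$ and we are done.

Otherwise, put $d=2h$ and $x=(x_{i\ell})_{i\in P}$. Expanding $G_P$ around $x$ in the independent centered noises gives

$$\mathbb E[\hat g_\ell(P)^2]=\sum_{I\subseteq P}v^{|I|}\big(\partial_IG_P(x)\big)^2.$$

For $|I|=j$, we have $\partial_IG_P(x)=\nabla^jg(s_\ell(P\setminus I))$, which is an average of $g^{(j)}$ over points of $[0,N]$.

The Markov brothers' inequality [17] states that if a polynomial of degree at most $d$ is bounded in absolute value by $1$ on $[-1,1]$, then for $j\le d$ its $j$-th derivative is bounded there by

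$$\prod_{i=0}^{j-1}\frac{d^2-i^2}{2i+1}\le\frac{d^{2j}}{j!}.$$

Thus $|g^{(j)}|\le(2d^2/N)^j/j!$ on $[0,N]$. There are at most $N^j/j!$ sets $I$ of size $j$, and admissibility gives $4vd^4/N\le(2bhd)^3$. Therefore

$$\mathbb E[\hat g_\ell(P)^2]\le\sum_{j=0}^d\frac{(4vd^4/N)^j}{(j!)^3}\le\Big(\sum_{j=0}^d\frac{(2bhd)^j}{j!}\Big)^3\le(1+2ebh)^{3d},$$

where the last step uses $d^j/j!\le e^j\binom dj$. Since $6h\le\gamma D$, this is at most $(1+bD)^{\gamma D}=m^\gamma$ by Eq. 1. □

Put $V=(1+v)^2m^\gamma$ and $\Lambda=3N\ln(nm)$. Let $H=\sqrt{mV/\Lambda}$ and $\eta=4\sqrt{mV\Lambda}$. The platform estimates a gain by

$$\hat M(i,P)=\sum_\ell\mathrm{clip}_H\big(\hat t_\ell\,\hat x_{i\ell}\,\hat g_\ell(P)\big), \tag{4}$$

where $\mathrm{clip}_H$ is the projection onto $[-H,H]$.

**Theorem 2.** *Let $(N,h)$ be admissible. With probability at least $1-1/m$, we have $|\hat M(i,P)-M(i,P)|\le\eta$ simultaneously for all $P$ with $|P|\le N$ and all $i\notin P$.*

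*Proof.* Fix $(i,P)$. The $m$ unclipped terms of Eq. 4 are independent, and each is a product of three independent factors. By Lemma 2, their means sum to $M(i,P)$, and each has second moment at most $V$. Clipping therefore moves the total mean by at most $mV/H=\sqrt{mV\Lambda}$.

The centered clipped terms are bounded by $2H$ and have total variance at most $mV$. By Bernstein's inequality, their sum exceeds $u=3\sqrt{mV\Lambda}$ in absolute value with probability at most

$$2\exp\Big(-\frac{u^2}{2mV+4Hu/3}\Big)\le2e^{-\Lambda}.$$

There are at most $(n+1)^{N+1}\le(nm)^{2N}$ pairs $(i,P)$. The total failure probability is at most $2(nm)^{-N}\le1/m$. □

### 4.3 Worker Selection in the Platform

Algorithm 1 allows weights $w_i\ge1$, which will encode unequal charges. For equal charges, $w_i=1$. We write $w(S)=\sum_{i\in S}w_i$.

**Algorithm 1** Over-select and Thin (OT)

```
Input:  Calibrated reports, weights w_i ≥ 1, parameters k, K, γ
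Output: Selected worker set S
1: Remove from U all workers with w_i > k
2: h ← max{1, ⌊min{γD/6, √k}⌋},  N ← kK/h²,  P ← ∅
3: while w(P) < N and P ≠ U do
4:     Add to P a worker i ∈ U \ P maximizing M̂(i,P)/w_i
5: Form W by keeping each worker of P independently
   with probability α = K/(4N)
6: if w(W) > 2K then return ∅
7: Split W into three sets, each of weight at most K
8: return one of the three sets, chosen uniformly
```

In line 7, we order $W$ and take its longest prefix of weight at most $K$, then the next worker, and then the rest. Some parts may be empty. If the third part is nonempty, the first two together weigh more than $K$, so the third weighs less than $K$.

The values $E_j$ are coefficients of $\prod_i(1+y_iz)$. Hence OT uses a number of arithmetic operations polynomial in $n$ and $m$.

## 5 Performance Analysis

### 5.1 The Guarantee on True Coverage

The pair $(N,h)$ in line 2 is admissible. Since $h^2\le k\le K$, we have $K\le N\le kK$ and $\tau\ge1$. In particular, $\Delta\ge4k\eta+1$. Every gain is evaluated at a pool with fewer than $N$ workers, and the final pool satisfies $w(P)\le N+k\le2N$.

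**Lemma 3.** *Given the final pool $P$, the output covers location $\ell$ with probability at least $\frac1{12}\min\{1,\alpha s_\ell(P)\}$.*

*Proof.* List the $s=s_\ell(P)$ workers of $P$ who cover $\ell$. Condition on the $j$-th of them being the first on the list to enter $W$. The other members of $W$ then have expected weight at most $\alpha w(P)\le K/2$. By Markov's inequality, $w(W)\le k+K\le2K$ with probability at least $1/2$. In that case, the $j$-th worker is returned with probability $1/3$.

Summing over $j$ gives the lower bound $(1-(1-\alpha)^s)/6\ge\min\{1,\alpha s\}/12$. □

**Theorem 3.** *Fix weights $w_i\ge1$, and let $\mathrm{OPT}=\max\{F(O):w(O)\le k\}$. OT returns a set with $w(S)\le K$ and*

$$\mathbb E[F(S)]\ge r_0\,(\mathrm{OPT}-\Delta),\qquad r_0=\frac{\gamma^2}{14000}\min\Big\{1,\frac{D^2}k\Big\}.$$

*Proof.* We may assume $\mathrm{OPT}>\Delta$. Fix reports for which the event of Theorem 2 holds. We claim that, over the randomness of lines 5–8,

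$$\mathbb E[F(S)]\ge\frac{h^2}{96k}(\mathrm{OPT}-4k\eta). \tag{5}$$

*Case 1: $F(P)\ge\mathrm{OPT}/2$.* Lemma 3 gives $\mathbb E[F(S)]\ge\alpha F(P)/12$. Since $\alpha=h^2/(4k)$, Eq. 5 follows.

*Case 2: $F(P)<\mathrm{OPT}/2$.* Then $P\ne U$, so $w(P)\ge N$. Every intermediate pool $P'$ also has $F(P')<\mathrm{OPT}/2$. By Eq. 3 applied to an optimal set, some worker $i\notin P'$ has $M(i,P')/w_i\ge\mathrm{OPT}/(2k)$. As weights are at least $1$, the worker chosen in line 4 has true gain at least $\mathrm{OPT}/(2k)-2\eta$ per unit of weight. Summing over the iterations,

$$\Phi(P)\ge\frac N{2k}(\mathrm{OPT}-4k\eta).$$

By Lemma 1 and $\tau\ge1$, we have $\varphi(s)\le\min\{s,3\tau\}$. Hence

$$\min\{1,\alpha s\}\ge\min\Big\{\frac1{3\tau},\alpha\Big\}\varphi(s)\ge\frac{h^2}{4N}\varphi(s).$$

Lemma 3 now gives $\mathbb E[F(S)]\ge h^2\Phi(P)/(48N)$, and Eq. 5 follows.

The event of Theorem 2 fails with probability at most $1/m$, and $\mathrm{OPT}\le m$. So Eq. 5 holds unconditionally with $4k\eta$ replaced by $4k\eta+1\le\Delta$. Finally, $h\ge\frac12\min\{\gamma D/6,\sqrt k\}$, which gives $h^2/(96k)\ge r_0$. □

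### 5.2 Extensions

We first treat a payment budget with private charges, as in [1].

**Corollary 1.** *Given a budget $\mathcal B>0$, let $\kappa=(c_{max}/\epsilon')\ln(2nm)$, and run OT with $w_i=\max\{1,k(\hat c_i+\kappa)/\mathcal B\}$. With probability at least $1-1/m$ over the charge noise, both of the following hold.*

1. *The true total charge of $S$ is at most $(K/k)\mathcal B$, and so at most $\mathcal B$ when $K=k$.*
2. *Over the remaining randomness, $\mathbb E[F(S)]\ge r_0(F(O)/3-\Delta)$ for every set $O$ of at most $k$ workers with true total charge at most $\mathcal B-2k\kappa$.*

*Proof.* With probability at least $1-1/m$, all $|Z_i|\le\kappa$, so $c_i\le\hat c_i+\kappa\le c_i+2\kappa$. Then $c_i\le\mathcal Bw_i/k$, which proves the first claim.

Each member of $O$ has weight at most $k$, and $w(O)\le2k$. Splitting $O$ as in line 7, with $k$ in place of $K$, gives a set of weight at most $k$ that covers at least $F(O)/3$ tasks. The weights are independent of the location reports, so Theorem 3 applies. □

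When $D^2/k$ is large, thinning is unnecessary and the non-private ratio is approached.

**Corollary 2.** *Let charges be equal, let $K=k$, and let $h$ be an integer with $\sqrt k\le h\le\gamma D/6$. Running lines 3–4 from $P=\emptyset$ with $N=k$ selects $k$ workers with*

$$\mathbb E[F(P)]\ge\frac{1-1/e}{1+2k/h^2}(\mathrm{OPT}_k-\Delta).$$

*Proof.* The pair $(k,h)$ is admissible, and we may assume $\mathrm{OPT}_k>\Delta$. Lemma 1 gives $F\le\Phi\le(1+2k/h^2)F$ on sets of at most $k$ workers. On the event of Theorem 2, Eq. 3 shows that a step from a pool $P'$ gains at least $(\mathrm{OPT}_k-2k\eta-\Phi(P'))/k$. After $k$ steps, $\Phi(P)\ge(1-1/e)(\mathrm{OPT}_k-2k\eta)$. The failure probability is handled as in Theorem 3. □

For public tasks, universe reduction by hashing (as in [18]) removes the dependence on $m$. Let $D(z)$ solve Eq. 1 with $z$ in place of $m$.

**Corollary 3.** *Let tasks be public and charges equal. There are an absolute constant $C$ and a two-round $(\epsilon+\epsilon')$-LDP protocol selecting at most $K$ workers such that, whenever $\mathrm{OPT}_k\ge(2K(1+v)(1+1/\epsilon')\ln(2n))^C$,*

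$$\mathbb E[F(S)]=\Omega\big(\min\{1,D(\mathrm{OPT}_k)^2/k\}\big)\cdot\mathrm{OPT}_k.$$

*Proof.* Each worker first reports $F(\{i\})$ with the integer noise of Section 4.1, taking $c_{max}=1$. Call the reports $\hat a_i$. Put $\kappa'=\ln(4n)/\epsilon'$ and $m'=\max\{3,\lceil k(\max_i\hat a_i+\kappa')\rceil\}$. With probability at least $1/2$, all errors are at most $\kappa'$. For large enough $C$, this implies $\mathrm{OPT}_k\le m'\le2k\,\mathrm{OPT}_k$. Condition on such a first round.

The platform publishes a uniformly random map from locations to $m'$ buckets. Each worker marks the buckets containing a task that she covers. One location affects at most one mark, so running OT on the buckets, with a task in each, uses privacy budget $\epsilon$.

A set of workers covers at least as many tasks as buckets. In expectation, an optimal set covers $m'(1-(1-1/m')^{\mathrm{OPT}_k})\ge\mathrm{OPT}_k/2$ buckets. Apply Theorem 3 with $\gamma=1/2$. Its additive loss is $29(1+v)\sqrt{k^3K\ln(nm')}\,(m')^{3/4}$, which is at most $\mathrm{OPT}_k/4$ for large enough $C$. Finally, $D(m')\ge D(\mathrm{OPT}_k)$. □

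## 6 Optimality among All Protocols

In Sections 6.1 and 6.2, every location has a task, and we fix a protocol that is $\epsilon$-LDP for the workers.

### 6.1 What a Transcript Reveals about One Location

Fix a function $f$ of the transcript with values in $[0,1]$, and fix all columns but one. Let $\Psi(x)$ be the expectation of $f$ when the remaining column is $x\in\{0,1\}^n$. For a law $\nu$ of that column, write $\Psi(\nu)=\mathbb E_{x\sim\nu}\Psi(x)$.

For $I\subseteq U$, let $q_I(\theta)$ be the expectation of $\Psi$ when each worker of $I$ covers the location independently with probability $\theta$, and nobody else covers it. This is a polynomial in $\theta$.

**Lemma 4.** *For every complex $\theta$, $|q_I(\theta)|\le\exp(|I||\theta|^2/(2v))$.*

*Proof.* The first step follows [14]. Since private coins are independent, the probability of a transcript $\pi$ factors as $a_0(\pi)\prod_ia_i(\pi,x_i)$. By privacy, it is either zero for all $x$ or positive for all $x$. In the latter case, $a_i(\pi,1)/a_i(\pi,0)\in[e^{-\epsilon},e^\epsilon]$, so $a_i(\pi,\cdot)$ is a nonnegative combination of $R(0|\cdot)$ and $R(1|\cdot)$. Hence

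$$\Pr[\pi\,|\,x]=\sum_{y\in\{0,1\}^n}Q(\pi|y)\prod_iR(y_i|x_i),\qquad Q\ge0.$$

Sum over $\pi$. The matrix $R^{\otimes n}$ is invertible and stochastic, so $\sum_\pi Q(\pi|y)=1$ for every $y$. Thus $\Psi(x)=\sum_y\psi(y)\prod_iR(y_i|x_i)$ for some $\psi$ with values in $[0,1]$.

Let $u(y)=R(y|1)/R(y|0)-1$. Under $R(\cdot|0)$, it has mean $0$ and second moment $(2p-1)^2/(p(1-p))=1/v$. With independent $y_i\sim R(\cdot|0)$,

$$q_I(\theta)=\mathbb E\Big[\psi(y)\prod_{i\in I}(1+\theta u(y_i))\Big].$$

The Cauchy–Schwarz inequality gives $|q_I(\theta)|\le(1+|\theta|^2/v)^{|I|/2}$. □

We also need a classical differentiation formula.

**Lemma 5.** *For an integer $d\ge1$ and $\theta_*>0$, there are points $\theta_0,\dots,\theta_d\in[0,\theta_*]$ and reals $\lambda_j$ with $\sum_j|\lambda_j|=2d^2/\theta_*$, such that $q'(0)=\sum_j\lambda_jq(\theta_j)$ for every polynomial $q$ of degree at most $d$.*

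*Proof.* Take $\theta_j=\theta_*(1-\cos(j\pi/d))/2$, and let $\lambda_j$ be the derivative at $0$ of the $j$-th Lagrange basis polynomial. Then

$$\lambda_0=-\sum_{i\ge1}\frac1{\theta_i},\qquad \lambda_j=\frac1{\theta_j}\prod_{i\ne0,j}\frac{\theta_i}{\theta_i-\theta_j}\quad(j\ge1).$$

So $\lambda_j$ has sign $(-1)^{j+1}$. The polynomial $T_d(1-2\theta/\theta_*)$ equals $(-1)^j$ at $\theta_j$ and has derivative $-2d^2/\theta_*$ at $0$. Applying the formula to it gives the value of $\sum_j|\lambda_j|$. □

### 6.2 Hiding the Good Group

Assume $v\le m$ and $D^2\le k/3872$. Then $1+b\le1+m^{1/3}\le m$, so $D\ge1$. Eq. 1 also gives $bD^2\ge\ln m\ge1$. Put

$$\beta=\min\{1,bD\},\quad \mu=\max\{1,bD\},\quad d=\lceil21\beta D\rceil,\quad L=\min\{\lfloor n/k\rfloor,\lfloor K/D^2\rfloor\}.$$

We have $L\ge1$. Also $\beta D\ge1$, so $d\le22\beta D$. Apply Lemma 5 with $\theta_*=\beta^2\le1$, and set

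$$\sigma=\frac2k\sum_j|\lambda_j|\le\frac{1936D^2}k\le\frac12. \tag{6}$$

Choose disjoint groups $U_1,\dots,U_L$ of $k$ workers each. All other workers cover nothing. We use the following laws for a column.

- Under $\delta_0$, nobody covers the location.
- Under $\mathcal E_a$, exactly one worker covers it, chosen uniformly from $U_a$.
- Under $\mathcal D(\theta)$, each group is active independently with probability $1/2$. Each worker of an active group then covers the location independently with probability $\theta$.
- $\mathcal D_a^+(\theta)$ and $\mathcal D_a^-(\theta)$ are $\mathcal D(\theta)$ conditioned on $U_a$ being active and inactive, respectively.

Define a reference law, and one law for each choice $a$ of the good group:

$$\nu_0=(1-\sigma)\delta_0+\sum_j\frac{2|\lambda_j|}k\,\mathcal D(\theta_j),$$

$$\nu_a=(1-\sigma)\mathcal E_a+\sum_j\frac{|\lambda_j|-(1-\sigma)\lambda_j}k\,\mathcal D_a^+(\theta_j)+\sum_j\frac{|\lambda_j|+(1-\sigma)\lambda_j}k\,\mathcal D_a^-(\theta_j).$$

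In each law, the coefficients are nonnegative and sum to one. For $0\le a\le L$, let $\mathbb E_a$ denote expectation when the $m$ columns are drawn independently from $\nu_a$.

**Lemma 6.** *For every function $f$ of the transcript with values in $[0,1]$ and every $a\ge1$, we have $|\mathbb E_af-\mathbb E_0f|\le m^{-20}$.*

*Proof.* Change the laws of the columns from $\nu_0$ to $\nu_a$ one at a time, conditioning on the other columns. It suffices to prove $|\Psi(\nu_a)-\Psi(\nu_0)|\le m^{-21}$.

Let $q(\theta)=\Psi(\mathcal D_a^+(\theta))-\Psi(\mathcal D_a^-(\theta))$. This is an average of polynomials $q_{I\cup U_a}-q_I$, where $I$ is a union of other groups. With $\mathbf 1_i$ the $i$-th unit vector, $q_I'(0)=\sum_{i\in I}(\Psi(\mathbf 1_i)-\Psi(0))$. Hence $q'(0)=k(\Psi(\mathcal E_a)-\Psi(\delta_0))$. Since $2\mathcal D=\mathcal D_a^++\mathcal D_a^-$, we obtain

$$\Psi(\nu_a)-\Psi(\nu_0)=\frac{1-\sigma}k\Big(q'(0)-\sum_j\lambda_jq(\theta_j)\Big). \tag{7}$$

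By Lemma 5, the terms of $q$ of degree at most $d$ contribute nothing to Eq. 7. Let $q_{>d}$ be the sum of the remaining terms.

Since $Lk\le kK/D^2=v/(b^3D^2)$, Lemma 4 gives $|q|\le2e^{d/2}$ on the circle of radius $R_0=\sqrt{db^3D^2}$ about the origin. By Cauchy's estimate, the coefficient of $\theta^i$ in $q$ is at most $2e^{d/2}R_0^{-i}$ in absolute value. Moreover,

$$R_0^2\ge21\beta(bD)^3=21\beta^4\mu^3.$$

As $e^3<21$, the ratio $\omega=\theta_*/R_0$ satisfies $\omega\le e^{-3/2}/\mu<1/3$. For $\theta\in[0,\theta_*]$,

$$|q_{>d}(\theta)|\le\frac{2e^{d/2}\omega^{d+1}}{1-\omega}\le(e\mu)^{-d}\le e^{-21D\beta\ln(e\mu)}\le m^{-21}.$$

The last step uses Eq. 1 and $\beta\ln(e\mu)\ge\ln(1+bD)$, which holds both for $bD\le1$ and for $bD>1$. Since $q_{>d}'(0)=0$, Eq. 7 is at most $k^{-1}\sum_j|\lambda_j|\,m^{-21}\le m^{-21}$ in absolute value. □

**Theorem 4.** *Let charges be equal and $m\ge\max\{k^2,v\}$. For every interactive protocol that is $\epsilon$-LDP for the workers and selects at most $K$ of them, there is an input, with a task in every location, on which*

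$$\mathrm{OPT}_k\ge m/2\qquad\text{and}\qquad\mathbb E[F(S)]\le4000\rho m.$$

*Proof.* If $D^2>k/3872$, then $4000\rho\ge1$, and any input with $\mathrm{OPT}_k=m$ will do. Otherwise, use the construction above.

We have $\sum_{a=1}^L\mathbb E_0|S\cap U_a|\le K$. Apply Lemma 6 to $f=|S\cap U_a|/k$. For some $a\ge1$,

$$\frac1k\,\mathbb E_a|S\cap U_a|\le\frac K{kL}+m^{-20}\le2\rho+m^{-20}, \tag{8}$$

where we used $\lfloor z\rfloor\ge z/2$ for $z\ge1$.

Draw the input from $\nu_a$. For $i\in U_a$, let $X_i$ count the columns that come from the component $\mathcal E_a$ and are assigned to worker $i$. It is binomial, with mean and variance at most $m/k$. The inequality $y\le m/k+ky^2/(4m)$ gives

$$X_i\le\frac{2m}k+\frac k{4m}(X_i-\mathbb E_aX_i)^2.$$

In expectation, $\sigma m$ columns come from the other components. Counting all of them as covered, and summing the last inequality over $i\in S\cap U_a$, we get

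$$\mathbb E_a[F(S)]\le\sigma m+\frac{2m}k\,\mathbb E_a|S\cap U_a|+\frac k4\le2000\rho m.$$

The second inequality uses Eqs. 6 and 8, together with $\rho m\ge m/k\ge k$.

The group $U_a$ covers at least $\sum_iX_i$ locations. This sum is binomial with parameters $m$ and $1-\sigma\ge1/2$, so $\mathrm{OPT}_k\ge m/2$ with probability at least $1/2$. Conditioned on that event, the expected coverage is at most $4000\rho m$. Some input in the event therefore satisfies the bound. □

### 6.3 The Optimal Ratio

**Theorem 5.** *Let charges be equal and $\Delta\le A\le m/4$. Then*

$$\frac{\gamma^2}{28000}\,\rho\le r^*(A)\le16000\,\rho.$$

*If also $n\ge kK$ and $v\le\ln m$ (which holds when $\epsilon\ge1/\sqrt{\ln m}$), then*

$$r^*(A)=\Theta\Big(\min\Big\{1,\ \Big(\frac K{k^2v}\Big)^{1/3}\ln m\Big\}\Big), \tag{9}$$

*with constants depending only on $\gamma$.*

*Proof.* A uniformly random set of $K$ workers covers at least $(K/n)\mathrm{OPT}_k$ tasks in expectation. Return either such a set or the output of OT, each with probability $1/2$. Theorems 1 and 3 give the first inequality.

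The condition $\Delta\le m/4$ implies $m\ge\max\{k^2,v\}$. On the input of Theorem 4, any achievable ratio $r$ satisfies $rm/4\le4000\rho m$. This gives the second inequality.

For Eq. 9, note that $K/n\le1/k\le D^2/k$, so $\rho=\min\{1,D^2/k\}$. Put

$$\rho_0=\frac{\ln m}{bk}=\Big(\frac K{k^2v}\Big)^{1/3}\ln m.$$

From $bD^2\ge\ln m$ we get $D^2/k\ge\rho_0$, which settles the case $\rho_0\ge1$.

If $\rho_0<1$, then $\ln^3m<kv\le k\ln m$. Hence $(b\ln m)^3\le(\ln^4m)/k^2<1$. The number $z=bD$ satisfies $z\ln(1+z)=b\ln m<1$, so $z<2$ and $\ln(1+z)\ge z/2$. Eq. 1 now gives $D^2/k\le2\rho_0$. □

Within its range, Eq. 9 prices the two ways of recovering a constant ratio. The platform can hire more workers, and $K=\Theta(\max\{k,k^2v/\ln^3m\})$ is necessary and sufficient. Alternatively, it can keep $K=k$ and weaken privacy. For $k\ge\ln^3m$, the threshold is then $\epsilon=\ln k-3\ln\ln m\pm O(1)$.

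## 7 Conclusion

For equal charges and sufficiently many locations, we determined the optimal approximation ratio of worker selection under per-location pure LDP, up to a constant factor. One round of randomized response attains it while protecting both sides. Neither interaction nor publishing the tasks improves its order.

The constants are large and were not optimized, and we do not claim that the additive loss $\Delta$ is optimal. The impossibility result concerns a computationally unbounded platform that sees all messages. In this range of parameters, a better order therefore requires a different assumption, such as a trusted party, cryptography, or structure in the workers' routes.
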